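# Exact Minimax Regret of Vehicular Task Offloading Under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—In vehicular edge computing, a task vehicle chooses among passing edge nodes. It can measure their transmission costs, but it must learn the computation cost of each of $K$ node types. The logarithmic regret bound of Zhang et al. for this mortal bandit problem needs the types to have disjoint cost ranges, which Rayleigh fading rules out. We remove this condition. Let computation costs be $\sigma$-sub-Gaussian with bounded means, and let fading be independent across nodes and tasks. Let an adaptive adversary control a bounded number of nodes in range, with mean signal-to-noise ratios in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. We prove that the minimax regret over $T$ tasks is asymptotic to $K\sigma^2(\ln T\ln\ln T)^2/[4a(1+\gamma_-^2/\gamma_+^2)]$, where $a$ is the scale of the transmission cost. An index algorithm attains this value without knowing the horizon or the channel statistics. Its regret is logarithmic on each fixed instance in which no type has the same mean as local execution, and it lowers the coefficient of the earlier bound where that bound applies. We also give finite-time bounds for general channel laws in terms of their lower tails.**

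***Index Terms*—Minimax regret, online learning, Rayleigh fading, task offloading, vehicular edge computing.**

## I. Introduction

Vehicular edge computing (VEC) lets a task vehicle (TaV) hand its workload to nearby vehicles that act as edge nodes (ENs). Without a central controller, the TaV has to discover the computing capability of the ENs by using them, while they enter and leave its range. This is naturally a multi-armed bandit problem [1], [2].

Zhang et al. [1] group the ENs into finitely many types. The cost of an EN is then an unknown computation cost determined by its type, plus an observed transmission cost. Their main theorem bounds the regret of an upper-confidence algorithm, called OL, by a multiple of $\ln T$, in the form obtained by Kleinberg et al. for sleeping bandits [3]. The bound needs the ranking of the types to be the same for all channel realizations. However, the channel in [1] has Rayleigh fading, so the transmission cost ranges over $(0,\infty)$ and near ties keep occurring. For arbitrary transmission costs, a gap-free bound cannot beat the order $\sqrt{KT}$ of ordinary bandits [4].

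Random observed costs are known to help. With one unknown type, the model is Woodroofe's bandit with a covariate [5]. The closest work to ours is by Goldenshluger and Zeevi [6], [7]. They obtain logarithmic minimax rates for independent and identically distributed (i.i.d.) covariates, under a margin condition and a fixed lower bound on the probability that an unknown arm is optimal. Schmit and Riquelme [8] treat many arms, with a bound that diverges as a gap or a tail probability vanishes. Hao et al. [9] find optimal constants for fixed instances with finitely many contexts.

For linear contextual bandits, greedy selection has regret $\tilde O(\sqrt T)$ under Gaussian perturbations of adversarial contexts [10]. Its regret is polylogarithmic under covariate diversity [11], or for temporally independent contexts whose log-density has a polynomially bounded gradient [12].

These conditions do not hold uniformly in VEC. Mobility may depend on the past, and the log-density of the transmission cost is arbitrarily steep near zero. Moreover, a type may be optimal with a probability that is polynomially small in $T$. Such types turn out to determine the worst case.

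In this letter, we propose a deferred exploration (DE) algorithm, which ignores the first request to explore a type after each use of that type. For independent Rayleigh fading, with the number of ENs bounded and their mean signal-to-noise ratios (SNRs) in a fixed positive interval, we prove that DE attains the minimax regret including its leading constant. To our knowledge, neither the rate $(\ln T\ln\ln T)^2$ nor the constant was known. We also analyze general channel laws and show that DE improves the bound of [1] in that bound's own regime.

## II. System Model

### A. VEC System Model

We use the cost model of [1]. Arm $0$ is local execution and has a known bit cost $\mu_0\in(0,D]$. Each EN has a known type $i\in\{1,\dots,K\}$. Successive uses of type $i$ reveal i.i.d. computation costs with unknown mean $\mu_i\in[0,D]$, independent of all other randomness.

Each such cost $X$ satisfies $\mathbb E e^{u(X-\mu_i)}\le e^{u^2\sigma^2/2}$ for all $u$, with $\sigma>0$ known. Costs confined to an interval of length $\sqrt\beta$, the normalization behind the Hoeffding step in [1], have $\sigma^2=\beta/4$. A choice of the $K$ cost distributions is an *instance*.

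The transmission cost of EN $m$ for task $t$ is

$$y_m^t=\frac{a}{\ln(1+\gamma_m^t\xi_m^t)},\tag{1}$$

where $\gamma_m^t$ is the mean SNR and $\xi_m^t$ is a unit exponential variable. In the notation of [1], $a=(\eta_1+\eta_2P_s)\ln 2/W$. Only the cheapest EN of each type matters. We write $Y_i^t$ for its transmission cost, set $Y_i^t=\infty$ if the type is absent, and set $Y_0^t=0$.

### B. Problem Formulation

In round $t$, an *environment* that knows the instance and the past chooses laws for $Y_1^t,\dots,Y_K^t$ on $\mathbb R\cup\{\infty\}$. Let $\mathcal F_t$ contain the past and this choice. Given $\mathcal F_t$, the $Y_i^t$ are drawn independently. The TaV observes them and selects an arm $A_t$. Point masses are allowed, so arbitrary cost sequences are included. Two classes of environments are of particular interest.

*Rayleigh environments.* In each round, the environment chooses at most $M$ ENs, their types, and their mean SNRs in $[\gamma_-,\gamma_+]\subset(0,\infty)$. The costs follow (1) with fresh independent $\xi_m^t$. Independence and the two boundedness conditions are our assumptions and are not stated in [1]. We put $\omega=\gamma_-/\gamma_+$.

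*Environments with modulus $H$.* Let $H:(0,1)\to(0,\infty)$ be nonincreasing, with $\delta H(\delta)$ nondecreasing. Every chosen distribution function $F$ must be absolutely continuous on $\mathbb R$ and satisfy, almost everywhere,

$$F'\le H(\delta)(F+\delta)\qquad\text{for all }\delta\in(0,1).\tag{2}$$

Thus $H$ limits the steepness of the lower tail. By convention, $H(\delta)=0$ for $\delta\ge1$.

### C. The Oracle Benchmark and the Regret

Let $c_i^t=\mu_i+Y_i^t$. The oracle selects an arm minimizing $c_i^t$, which we call the optimal arm. All ties are broken by a fixed rule. As in [1], the regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(c_{A_t}^t-\min_{0\le i\le K}c_i^t\Big).\tag{3}$$

## III. The Deferred Exploration Algorithm

### A. Algorithm Structure

Fix $\alpha\in(1,2]$. Let $s_0=0$ and $s_n=\sigma/\sqrt n$ for $n\ge1$. Each type has a sample count $n_i$, a sample mean $\hat\mu_i$, and a flag $\phi_i$, all initially zero.

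**Algorithm 1: The DE Algorithm (round $t$)**

1. Draw independent $B_i^t\ge0$ with $\mathbb P(B_i^t>z)=e^{-z^2/(2\alpha)}$.
2. Set $U_0=\mu_0$ and $U_i=\hat\mu_i+Y_i^t-\phi_is_{n_i}B_i^t$ for $i\ge1$.
3. Select $A_t\in\arg\min_iU_i$.
4. For each $i\notin\{0,A_t\}$ with $\hat\mu_i+Y_i^t-s_{n_i}B_i^t<U_{A_t}$, set $\phi_i=1$.
5. If $A_t\ne0$, update its count and sample mean, and set $\phi_{A_t}=0$.

Randomized confidence widths appear in [13], and the Gaussian-shaped exploration probability is that of Maillard sampling [14]. Starting greedily and exploring only when needed is the idea of Greedy-First [11]. The ingredient added here is the flag that is cleared at every use. When fading supplies samples at no cost, a type is usually used again before its flag is raised, so DE is almost always greedy.

### B. Analysis of the Regret

Let $\lambda=\alpha^{1/4}$ and $\kappa=\lambda/(\lambda-1)\ge\lambda$. The symbol $C$ denotes constants depending only on $\alpha$.

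Fix a type $i$. Its *epoch* $\mathcal E_n$ is the set of rounds $t\le T$ that begin with $n_i=n$, and $\tau_n=|\mathcal E_n|$. Draw its computation costs in advance, and write the mean of the first $n$ as $\mu_i+s_nZ_n$. Then $\mathbb EZ_n^2\le1$ and $\mathbb P(|Z_n|>z)\le2e^{-z^2/2}$. For $t\in\mathcal E_n$ with $n\ge1$, define

$$\begin{aligned}V_t&=\min_{j\notin\{0,i\}}U_j,& g_t&=\hat\mu_i+Y_i^t-\min\{V_t,\mu_0\},\\ d_t&=\kappa s_n(|Z_n|+B_i^t),& P_t(x)&=\mathbb P(g_t<x\mid\mathcal F_t),\end{aligned}$$

where an empty minimum is $\infty$.

*Lemma 1:* In every environment, the regret of each round of DE can be charged to one EN type so that the charge $r_t$ to type $i$ has the following properties.

(a) The charges in epoch $0$ total at most $\kappa D$. For $t\in\mathcal E_n$ with $n\ge1$,

$$r_t\le d_t\mathbf 1\{|g_t|\le d_t\},\tag{4}$$

$$r_t\le d_t\mathbf 1\{A_t=i\}+\lambda s_n|Z_n|\mathbf 1\{g_t\le\lambda s_n|Z_n|\}.\tag{5}$$

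(b) If $r_t>0$, then $i$ is the selected arm or the optimal arm. If also $n\ge1$ and neither of these arms is $0$, then $|V_t-\hat\mu_i-Y_i^t|\le d_t$.

(c) For $n\ge1$ and every function $\psi\ge0$,

$$\mathbb E\sum_{t\in\mathcal E_n}\psi(Z_n)P_t(0)\le\mathbb E\psi(Z_n),\tag{6}$$

$$\mathbb E\sum_{t\in\mathcal E_n}\psi(Z_n)\mathbf 1\{g_t\le\lambda s_n|Z_n|\}\le2\,\mathbb E\big[\psi(Z_n)e^{Z_n^2/(2\sqrt\alpha)}\big].\tag{7}$$

*Proof:* Given in Appendix A. ∎

When the channel law is regular, the probability of a mistake is controlled by $P_t(0)$, the probability of a greedy use.

*Lemma 2:* Let the environment have modulus $H$, and let $n\ge1$. For every $\delta>0$,

$$\mathbb E\sum_{t\in\mathcal E_n}r_t\le Cs_n\Big(s_nH(\delta)+\sqrt{\ln(e+\delta\,\mathbb E\tau_n)}\Big).\tag{8}$$

If $\delta<1$ and $s_nH(\delta)\le1$, then for $t\in\mathcal E_n$,

$$\mathbb E[r_t\mid\mathcal F_t]\le Cs_n^2H(\delta)e^{2\kappa|Z_n|}\big(P_t(0)+\delta\big).\tag{9}$$

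*Proof:* Given in Appendix B. ∎

Our lower bounds use the van Trees inequality, following [6], [7]. Here we must also account for how rarely a type is sampled.

*Lemma 3:* Let $l\ge0$, $w>0$, and $l+w\le\min\{\mu_0,\sigma/2\}$. Suppose that in round $t$ every type has a prescribed law with density at least $q_t$ on $[l,l+w]$ and mass at most $p_t<1$ on $(-\infty,l+2w]$. There is a product prior on instances, with computation costs in $\{\mu_0-\sigma,\mu_0+\sigma\}$, under which the average regret $K\rho$ of any algorithm satisfies

$$\rho\ge\frac{\sigma^2-(l+w)^2}{2}\sum_{t=1}^T\frac{(1-p_t)^{K-1}q_t}{\sum_{u<t}p_u+\rho/w+4\pi^2\sigma^2/w^2}.\tag{10}$$

*Proof:* Given in Appendix C. ∎

These lemmas lead to the main result.

*Theorem 1:* Fix $K,M\ge1$ and $\sigma,a,\gamma_\pm,\mu_0,D,\alpha$. Uniformly over instances and Rayleigh environments, DE satisfies, as $T\to\infty$,

$$R(T)\le(1+o(1))\,\frac{K\sigma^2}{4a(1+\omega^2)}\,(\ln T\,\ln\ln T)^2.\tag{11}$$

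Conversely, the worst-case regret of every algorithm is at least the right side of (11) with $1-o(1)$ in place of $1+o(1)$. This holds even for two-point computation costs and a mobility schedule announced in advance.

*Proof:* Given in Appendix D. ∎

Theorem 1 involves no gap between the means. It also shows that, asymptotically, adversarial mobility costs less than a factor of two relative to a constant mean SNR.

For a finite-time result, let $x_*=\inf\{x>0:\sigma H(x/T)\le\sqrt x\}\in(0,T]$ and

$$\Phi(T)=\int_0^T\min\Big\{\frac{\sigma}{\sqrt x},\frac{\sigma^2H(x/T)}{x}\Big\}dx=2\sigma\sqrt{x_*}+\sigma^2\int_{x_*}^T\frac{H(x/T)}x\,dx.\tag{12}$$

*Theorem 2:* For every $T$, every instance, and every environment with modulus $H$, DE satisfies

$$R(T)\le CK\big(D+\Phi(T)\big).\tag{13}$$

If $\mu_0\ge\sigma$ and $1\le x_*\le T/(4K^2)$, then every algorithm has worst-case regret at least $cK\Phi(T)$ over this class, where $c>0$ is absolute.

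*Proof:* Given in Appendix E. ∎

The condition on $x_*$ holds for all large $T$ whenever $\sigma H(0+)>1$. DE attains (13) without knowing $H$.

Finally, we consider fixed instances. Call a system *separated* if $Y_i^t$ lies in a fixed bounded interval $[\nu_i^-,\nu_i^+]$ whenever arm $i$ is present, and the intervals $[\mu_i+\nu_i^-,\mu_i+\nu_i^+]$ are disjoint. For this case only, number all $K+1$ arms in increasing order of these intervals. For $i<j$, put $\Delta_{i,j}^\pm=\mu_j+\nu_j^\pm-\mu_i-\nu_i^\mp$. Put $\Delta_{j,j}^+=0$, as the summation by parts in [1, (23)] requires, and let

$$\Gamma=\sum_{j\text{ not local}}\ \sum_{i<j}\frac{\Delta_{i,j}^+-\Delta_{i+1,j}^+}{(\Delta_{i,j}^-)^2}.$$

*Theorem 3:* Fix an instance and run DE.

(a) If $\mu_i\ne\mu_0$ for every EN type, then $R(T)=O(\ln T)$ uniformly over Rayleigh environments.

(b) In a separated system, $R(T)\le(2\alpha\sigma^2\Gamma+o(1))\ln T$.

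*Proof:* Given in Appendix F. ∎

## IV. Comparisons and Examples

The comparisons in this section are analytical.

*Separated systems.* The bound stated in [1, Theorem 1] is $(4\beta\ln T+O(1))\Gamma$. With $\sigma^2=\beta/4$, Theorem 3(b) replaces the leading coefficient $4\beta$ by $\alpha\beta/2$, where $\alpha$ may be arbitrarily close to $1$.

*OL under fading.* OL does not satisfy Theorem 3(a). Take one permanent EN with constant mean SNR and deterministic computation cost $\mu_0-\theta$, where $\theta>0$. Let $f$ be the density of its transmission cost. In round $t\ge3$, OL offloads whenever

$$Y_1^t<\theta+\sqrt{2\beta\ln(t-1)/(t-1)}.$$

Its expected regret in that round is therefore at least $(1-o(1))\beta f(\theta)\ln t/t$. Its total regret is $\Omega(\ln^2T)$, whereas that of DE is $O(\ln T)$.

*Finite horizons.* The $o(1)$ term in (11) may decay slowly. Define

$$\chi(\ell)=a^{-1}(\ell+1/\gamma_-)\ln^2(1+\gamma_+\ell).\tag{14}$$

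Appendix D shows that Rayleigh environments have modulus $H(\delta)=\chi(3+\ln(M/\delta))$. Splitting the first integral in (12) at $x=1$ gives, for every $T$,

$$R(T)\le CK\big[D+\sigma+\sigma^2\chi(3+\ln(MT))\ln T\big].$$

*Other channels.* Gaussian costs with variance $\varsigma^2$ and adaptively chosen means have modulus $2\varsigma^{-1}\sqrt{\ln(e/\delta)}$, by the Mills ratio bound. For fixed parameters, (13) then gives $O(K\ln^{3/2}T)$. Densities bounded by $f_{\max}$ have modulus $f_{\max}/\delta$, which gives $O(KT^{1/3})$.

## V. Conclusion

We removed the separation condition from the regret analysis of type-based vehicular offloading. Under independent Rayleigh fading, with boundedly many ENs and mean SNRs in a fixed positive interval, we determined the minimax regret with its leading constant. One algorithm attains it, also improves the earlier bound for separated systems, and adapts to the lower tail of other channel laws. Fading that is correlated across tasks is not covered by Theorem 1.

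## Appendix A: Proof of Lemma 1

Consider a round with regret $r>0$, selected arm $A$, and optimal arm $*$. Put $e_A=c_A^t-U_A$ and $e_*=U_*-c_*^t$. Since $1/\kappa+1/\lambda=1$,

$$r+(U_*-U_A)=e_A+e_*\le\max\{\kappa e_A,\lambda e_*\},\qquad U_*\ge U_A.$$

Suppose the maximum is $\kappa e_A$. Then $e_A>0$, so $A\ne0$, and we charge $i=A$. In epoch $0$ this happens at most once, with $e_A=\mu_i\le D$. In later epochs $\kappa e_A\le d_t$, so both $r$ and $U_*-U_i$ are at most $d_t$. Every point of $[U_i,U_*]$ is thus within $d_t$ of $\hat\mu_i+Y_i^t=U_i+\phi_is_nB_i^t$. This interval contains $\min\{V_t,\mu_0\}$, and it contains $V_t$ if $*\ne0$.

Otherwise $e_*>0$, so $*$ is an EN type that has been sampled, and we charge $i=*$. Here $e_*=s_nZ_n-\phi_is_nB_i^t$ and $g_t=U_*-U_A+\phi_is_nB_i^t\ge0$. Hence $r+g_t\le\lambda s_n|Z_n|\le d_t$. Also, $V_t=U_A$ if $A\ne0$. The two cases prove (a) and (b).

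For (c), note that $\mathbf 1\{t\in\mathcal E_n\}\psi(Z_n)$ is $\mathcal F_t$-measurable. The event $g_t<0$ forces $A_t=i$ and ends the epoch, which gives (6).

Call the event $g_t<s_nB_i^t$ a *request*. A first request either ends the epoch or raises the flag, and a second one ends the epoch. The variable $B_i^t$ is independent of $(\mathcal F_t,g_t)$. A round with $g_t\le\lambda s_n|Z_n|$ is therefore a request with conditional probability at least $e^{-\lambda^2Z_n^2/(2\alpha)}=e^{-Z_n^2/(2\sqrt\alpha)}$. As an epoch has at most two requests, (7) follows. This inverse-probability step is in the spirit of [15]. ∎

## Appendix B: Proof of Lemma 2

Write $H=H(\delta)$. Given $\mathcal F_t$, the function $P_t$ is a mixture of translates of the distribution function of $Y_i^t$, so it satisfies (2). For $\delta<1$ and $x\ge0$, integration gives

$$P_t(x)\le e^{Hx}(P_t(0)+\delta),\qquad P_t(x)-P_t(-x)\le2xHe^{Hx}(P_t(0)+\delta).\tag{15}$$

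The first inequality also holds trivially for $\delta\ge1$.

For (9), condition on $B_i^t$ and apply (4) and (15). With $u=d_t/s_n$, we have $Hd_t\le u$, so $2d_t^2He^{Hd_t}\le4s_n^2He^{2u}$. Averaging over $B_i^t$ proves (9).

For (8), let $\tilde B$ be the value of $B_i^t$ in the round of $\mathcal E_n$ in which $i$ is selected, or $0$ if there is none. By (5), (7), and $\alpha>1$, the left side of (8) is at most $Cs_n(1+\mathbb E\tilde B)$.

Selection implies $g_t\le s_nB_i^t$. If $B$ is a copy of $B_i^t$, then (15) and (6) yield

$$\mathbb Ee^{\tilde B^2/(4\alpha)}\le1+(1+\delta\,\mathbb E\tau_n)\,\mathbb Ee^{B^2/(4\alpha)+Hs_nB}\le5(1+\delta\,\mathbb E\tau_n)e^{2\alpha H^2s_n^2}.$$

The last step uses $Hs_nB\le B^2/(8\alpha)+2\alpha H^2s_n^2$ and $\mathbb Ee^{3B^2/(8\alpha)}=4$. Jensen's inequality now gives (8). ∎

## Appendix C: Proof of Lemma 3

Let the parameters $\theta_i=\mu_0-\mu_i$ be independent with density $(2/w)\sin^2(\pi(\theta-l)/w)$ on $[l,l+w]$. This density has Fisher information $J_0=4\pi^2/w^2$. Let the cost of type $i$ equal $\mu_0\mp\sigma$ with probability $(1\pm\theta_i/\sigma)/2$. The cost is $\sigma$-sub-Gaussian, and one sample has Fisher information $1/(\sigma^2-\theta_i^2)$.

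Fix $t$. Let $O_i$ be the event that $Y_j^t>l+2w$ for all EN types $j\ne i$. The events $O_i\cap\{Y_i^t\in[l,l+w]\}$ are disjoint. Let $\zeta(y)$ be the probability of selecting $i$ given the past, $O_i$, and $Y_i^t=y$. Define the estimator $\hat\theta_i=l+\int_l^{l+w}\zeta(y)\,dy$.

Given the past and the instance, the $i$th event contributes regret at least $(1-p_t)^{K-1}q_t$ times

$$\int_l^{\theta_i}(\theta_i-y)(1-\zeta(y))\,dy+\int_{\theta_i}^{l+w}(y-\theta_i)\zeta(y)\,dy\ \ge\ \frac{m_-^2+m_+^2}2\ \ge\ \frac{(\hat\theta_i-\theta_i)^2}2.$$

Here $m_-=\int_l^{\theta_i}(1-\zeta)$ and $m_+=\int_{\theta_i}^{l+w}\zeta$. We used $0\le\zeta\le1$ and $\hat\theta_i-\theta_i=m_+-m_-$.

The van Trees inequality [16] applies to a smooth prior that vanishes at the ends of its interval and a regular likelihood with Fisher information $J(\theta)$. It states that every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge1/(\mathbb EJ(\theta)+J_0)$.

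Apply it to $\theta_i$, including the other parameters in the data. The likelihood depends on $\theta_i$ through a polynomial factor that is positive on $[l,l+w]$. Its score is a martingale with one increment per sample of type $i$. Thus $\mathbb EJ\le\mathbb En_i/(\sigma^2-(l+w)^2)$, where $n_i$ is the count before round $t$.

Selecting a type whose transmission cost exceeds $l+2w$ incurs regret at least $w$. Hence $K^{-1}\sum_i\mathbb En_i\le\sum_{u<t}p_u+\rho/w$. Jensen's inequality over $i$ and summation over $t$ prove (10). ∎

## Appendix D: Proof of Theorem 1

### 1) Channel estimates

Let $\Lambda(v)=e^{a/v}-1$ for $v>0$. For one EN with mean SNR $\gamma$, put $\ell=\Lambda(v)/\gamma$. Its distribution function and density are

$$F_m(v)=e^{-\ell},\qquad f_m(v)=a^{-1}(\ell+1/\gamma)\ln^2(1+\gamma\ell)\,e^{-\ell}\le\chi(\ell)e^{-\ell}.\tag{16}$$

The function $\chi$ increases and satisfies $(\ln\chi)'\le3/\ell$. So $\chi(\ell)e^{-\ell}$ is nonincreasing for $\ell\ge3$, and $f_m\le\chi(\ell_0)(F_m+e^{-\ell_0})$ for every $\ell_0\ge3$.

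Let $F$ and $f$ refer to the minimum over the ENs of one type. Then $f=\sum_mf_m\prod_{m'\ne m}(1-F_{m'})$, while $\sum_mF_m\prod_{m'\ne m}(1-F_{m'})\le F$. Therefore (2) holds with $H(\delta)=\chi(3+\ln(M/\delta))$, and

$$f(v)\le\chi(\Lambda(v)/\gamma_-)F(v),\qquad F(v)\le Me^{-\Lambda(v)/\gamma_+}.\tag{17}$$

Let $\Psi_t(v)=\mathbb P(V_t>v\mid\mathcal F_t)$. Given also the $B_j^t$, the variable $V_t$ is a minimum of at most $M$ independent shifted costs, whose hazard rates add. Averaging over the $B_j^t$ gives

$$-\Psi_t'\le\bar h\,\Psi_t,\qquad \bar h=M\sup_{\ell>0}\frac{\chi(\ell)}{e^\ell-1}<\infty.\tag{18}$$

### 2) Upper bound

Put $L=\ln T$ and $h=H(1/T)\sim L\ln^2L/a$. Fix a type $i$ and let $\theta=\mu_0-\mu_i$. All estimates below are uniform in the instance and the environment. By (6),

$$\mathbb E\sum_{t\in\mathcal E_n}\psi(Z_n)\big(P_t(0)+1/T\big)\le2\,\mathbb E\psi(Z_n).\tag{19}$$

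We first discard four groups of rounds, each with expected charge $o(hL)$.

*Early epochs.* Take $\delta=1/T$. Use (8) for $1\le n<\sigma^2h^2$, and use (9) and (19) for $\sigma^2h^2\le n\le L^{10}$. Together with epoch $0$, these epochs contribute $O(h\ln L)$. From now on $n>L^{10}$, so $s_nh\le1$ for large $T$.

*Large errors.* By (9) and (19), epochs with $|Z_n|>L$ contribute at most

$$Ch\sum_{n\le T}s_n^2\,\mathbb E\big[e^{2\kappa|Z_n|}\mathbf 1\{|Z_n|>L\}\big]=o(1).$$

*Flagged rounds.* The flag is raised in round $t$ only if $0\le g_t<s_nB_i^t$. By (15), this has conditional probability at most $Cs_nh(P_t(0)+1/T)$.

Given the history up to the raising of the flag, the expected sum of $P_t(0)+1/T$ over the rest of the epoch is at most $2$, by the argument for (6). By (9), the remaining expected charge is at most $Cs_n^2he^{2\kappa|Z_n|}$. Applying (19), the flagged rounds of epoch $n$ contribute at most $Cs_n^3h^2$. The sum over $n>L^{10}$ is $o(1)$.

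*Contested rounds.* Put $x=\hat\mu_i+Y_i^t$. Call a round contested if $|V_t-x|\le d_t$ and $x\le\mu_0+d_t$. Given $\mathcal F_t$, $Y_i^t$, and $B_i^t$, (18) bounds the probability of the first condition by $2d_t\bar h\Psi_t(x-d_t)$. Averaging over $Y_i^t$ subject to the second condition gives at most $2d_t\bar hP_t(d_t)$. By (4), (15), and (19), contested rounds contribute $O(\sum_{n\le T}s_n^2)=O(L)$.

*The remaining rounds.* Suppose such a round has $r_t>0$. Since $|g_t|\le d_t$ and the round is not contested, we have $V_t>x+d_t$, and hence $V_t>\mu_0$. By Lemma 1(b), the selected and optimal arms are $0$ and $i$ in some order. The flag is down, so $Y_i^t$ lies between $\theta$ and $\theta-s_nZ_n$, and $r_t=|Y_i^t-\theta|$.

Let $I=[\theta-\sigma L^{-4},\theta+\sigma L^{-4}]$, which contains $\theta-s_nZ_n$. Let $F$ and $f$ describe the law of $Y_i^t$. The conditional expectation of the remaining charge is at most

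$$m_t=\tfrac12s_n^2Z_n^2\,\Psi_t(\mu_0)\sup_If.$$

If $\max I\le0$, this vanishes. Otherwise put

$$b=\frac{\Lambda(\max I)}{\gamma_-L},\qquad \delta_n=\frac{n}{TL^2}\in[1/T,1).$$

We claim that, on $I$,

$$f\le h_n(F+\delta_n),\qquad h_n=\big(\min\{b,\,1-\ln n/L\}+o(1)\big)h.\tag{20}$$

The bound with $1-\ln n/L$ is (2) at $\delta_n$. The bound with $b$ is needed only when $b\le1$. In that case $\max I\ge a/\ln(1+\gamma_-L)$, so $a/v$ varies by $o(1)$ on $I$. Hence $\Lambda(v)/\gamma_-\le(b+o(1))L$ on $I$, and (17) proves the claim.

The function $\ln(F+\delta_n)$ is $h$-Lipschitz, and $h|I|\to0$. Also $P_t(0)\ge\Psi_t(\mu_0)F(\theta-s_nZ_n)$. Since $s_n^2Z_n^2\delta_n\le\sigma^2/T$, (20) gives

$$m_t\le(1+o(1))\tfrac12s_n^2Z_n^2h_nP_t(0)+O(h/T).$$

Let $u_0=\max\{1-\omega b,0\}$. If $n\ge L^2T^{u_0}$, then (17) gives $F\le MT^{-\omega b}\le M\delta_n$ on $I$, so $m_t=O(h/T)$. For smaller $n$, apply (6) and $\mathbb EZ_n^2\le1$. Comparing the sum over $n$ with an integral in $u=\ln n/L$, the remaining rounds contribute at most

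$$\frac{\sigma^2hL}{2}\Big(\int_0^{u_0}\min\{b,1-u\}\,du+o(1)\Big).$$

For $b\le1$, the integral equals $b-(1+\omega^2)b^2/2$, which is at most $1/(2(1+\omega^2))$. For $b>1$, it is at most its value at $b=1$. Summing over the $K$ types proves (11).

### 3) Lower bound

First let $K=1$, with a single EN. Put $b=1/(1+\omega^2)<1$ and $w=L^{-2}$, and define $l$ by $\Lambda(l)=b\gamma_-L$. Then $l\to0$, so Lemma 3 applies for large $T$. On $[l,l+2w]$ we have $|\Lambda'|=O(L\ln^2L)$, and hence $\Lambda=\Lambda(l)+o(1)$.

Fix an integer $m\ge1$. Let $b_0,\dots,b_m$ be equally spaced from $b_0=b$ down to $b_m=\omega b$. Use $m+1$ phases of length $\lfloor T/(m+1)\rfloor$, with mean SNR $b\gamma_-/b_k\in[\gamma_-,\gamma_+]$ in phase $k$. Leave any remaining rounds empty. By (16), in phase $k$ we may take

$$p_t=(1+o(1))T^{-b_k},\qquad q_t=(1-o(1))\,p_t\,b_kL\ln^2L/a.$$

We may assume $\rho\le L^3$, since otherwise the claim is immediate. For large $T$, the denominator in (10) is then at most $Q_{t-1}$, where $Q_t=L^6+\sum_{u\le t}p_u$. We have $p_t/Q_{t-1}\ge\ln(Q_t/Q_{t-1})$, and $\ln Q_t=(1-b_k+o(1))L$ at the end of phase $k$. Therefore

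$$\rho\ge(1-o(1))\frac{\sigma^2L^2\ln^2L}{2a}\Big[b(1-b)+\sum_{k=1}^mb_k(b_{k-1}-b_k)\Big].$$

As $m\to\infty$, the bracket tends to $b-(1+\omega^2)b^2/2=1/(2(1+\omega^2))$.

For general $K$, use $K$ blocks of length $\lfloor T/K\rfloor$, and run this construction with one EN of type $i$ in block $i$. Under the product prior, earlier blocks are independent of $\mu_i$ and act only as randomization for the algorithm. The $K$ lower bounds therefore add. ∎

## Appendix E: Proof of Theorem 2

The two monotonicity assumptions make $H$ continuous on $(0,1)$. Thus $\sigma H(x_*/T)\le\sqrt{x_*}$, with equality if $x_*<T$.

### 1) Upper bound

Fix a type. For $x_*<n<T$, apply (9) with $\delta=n/T$, followed by (6) and $\sum_n\tau_n=T$. These epochs contribute at most

$$C\sigma^2\sum_{n>x_*}\frac{H(n/T)}n+C\sigma^2\,\mathbb E\max_{n>x_*}H(n/T)e^{2\kappa|Z_n|}.$$

The first term is at most $C\Phi(T)$ by monotonicity. The exponential maximal inequality gives $\mathbb P(\max_{x<n\le2x}|Z_n|>z)\le2e^{-z^2/4}$. Splitting into dyadic blocks then bounds the second term by $C\sigma^2\sum_{k\ge0}H(2^kx_*/T)\le C\Phi(T)$.

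For $1\le n\le x_*$, apply (8) with $\delta_n=x_*^2/(nT)$. Separate the last term, compare the others with an integral, and substitute $x=x_*^2/n$. This gives

$$\sum_{n\le x_*}s_n^2H(\delta_n)\le\sigma^2H(x_*/T)+2\sigma^2\int_{x_*}^T\frac{H(x/T)}x\,dx\le2\Phi(T).$$

Next use $\sqrt{\ln(e+y)}\le C(1+y^{1/8})$, Hölder's inequality, and $\sum_n\mathbb E\tau_n\le T$:

$$\sum_{n\le x_*}s_n\sqrt{\ln(e+\delta_n\mathbb E\tau_n)}\le C\sigma\sqrt{x_*}+C\sigma x_*^{1/4}\Big(\sum_{n\le x_*}n^{-5/7}\Big)^{7/8}\le C\sigma\sqrt{x_*}.$$

Adding epoch $0$ and summing over types proves (13).

### 2) Lower bound

Take $l=0$ and $w=\sigma/(8\sqrt{x_*})$. For each $k\ge0$ with $p_{(k)}=4^kx_*/T\le1/(2K)$, use a phase of $\lfloor T2^{-k-1}\rfloor$ rounds. This length is at least $T2^{-k-2}$, because $4^k\le T/2$. Leave any remaining rounds empty.

In phase $k$, give each type the following law. Set $F=p_{(k)}$ on $[2w,\infty)$ and put the remaining mass at $\infty$. To the left of $2w$, let $F'=FH(F)$ as long as $F>0$. This law satisfies (2), since $uH(u)\le H(\delta)\max\{u,\delta\}$.

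While $F\ge p_{(k)}/2$, we have $(\ln F)'\le2H(p_{(0)})=1/(4w)$. Hence $F\ge p_{(k)}/2$ throughout $[0,2w]$. We may therefore take $p_t=p_{(k)}$ and $q_t=p_{(k)}H(p_{(k)})/2$.

Through phase $k$, we have $\sum_up_u\le2^kx_*$, and $(1-p_t)^{K-1}\ge1/2$ always holds. Put $\varrho=\rho/(\sigma\sqrt{x_*})$, which we may assume finite, and $H_k=H(p_{(k)})/H(p_{(0)})\le1$. For an absolute $c'>0$, (10) gives

$$\varrho\ge c'\sum_kH_k\frac{2^k}{2^k+\varrho}\ge c'\Big(\sum_kH_k-2\varrho\Big).$$

So $\rho$ is at least an absolute multiple of

$$\sigma^2\sum_kH(p_{(k)})\ge\max\Big\{\sigma\sqrt{x_*},\ \frac{\sigma^2}{\ln4}\int_{x_*/T}^{1/(2K)}\frac{H(u)}u\,du\Big\}.$$

Since $x_*/T\le(2K)^{-2}$ and $H$ is nonincreasing, this integral is at least half of the integral over $[x_*/T,1]$. Thus $\rho\ge c\Phi(T)$. ∎

## Appendix F: Proof of Theorem 3

Constants in this appendix may depend on the instance.

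### 1) Part (a)

Fix a type $i$ and put $\theta=\mu_0-\mu_i$. First suppose $\theta>0$. For $t\in\mathcal E_n$ with $n\ge1$,

$$P_t(x)=\int_{-\infty}^{\theta-s_nZ_n+x}\Psi_t(\hat\mu_i+y-x)f(y)\,dy.$$

If $s_n|Z_n|\le\theta/4$ and $x\ge-\theta/4$, the upper limit is at least $\theta/2$. Differentiating and using (17) and (18) gives

$$P_t'(x)\le h_\theta P_t(x),\qquad h_\theta=\chi(\Lambda(\theta/2)/\gamma_-)+\bar h+2/\theta.$$

Thus (15) holds with $H=h_\theta$ and $\delta=0$. For $x>\theta/4$, its second inequality follows from the first because $2xh_\theta\ge1$. By the proof of (9) and by (6), epochs with $s_n|Z_n|\le\theta/4$ and $s_nh_\theta\le1$ contribute $O(\sum_{n\le T}s_n^2)=O(\ln T)$.

The probability $\varepsilon_n$ that one of these two conditions fails decays exponentially in $n$. Use (5), (7), Hölder's inequality, and $\mathbb E\max_{t\le T}B_i^t=O(\sqrt{\ln T})$. The exceptional epochs contribute $O(\sqrt{\ln T}\sum_n\varepsilon_n^{c})=O(\sqrt{\ln T})$, for some $c>0$ depending on $\alpha$.

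Now suppose $\theta<0$. The type is never optimal, so it is charged only when selected. For $n\ge1$, selection requires $s_n(|Z_n|+B_i^t)\ge|\theta|$. By (8) with $\delta=1$, epochs $n\le C'\ln T$ contribute $O(\ln T)$. In later epochs,

$$r_t\le d_t\mathbf 1\{|Z_n|+B_i^t\ge|\theta|\sqrt{C'\ln T}/\sigma\}.$$

For a large enough constant $C'$, the expectations of these bounds sum to $O(1)$ over all $n,t\le T$.

### 2) Part (b)

Let $N_{i,j}$ count the rounds in which $j$ is selected and the optimal arm is some $k\le i$, where $i<j$. Put $\Delta=\Delta_{i,j}^-$ and fix $\varepsilon\in(0,\Delta/2)$. In each counted round, $c_j^t-c_k^t\ge\Delta$.

Suppose $U_j>c_k^t+\varepsilon$. Then $U_k>c_k^t+\varepsilon$, so $k$ is a sampled EN type. In the notation for type $k$, we have $s_nZ_n>\varepsilon$ and $g_t\le s_nZ_n$. By (7), the expected number of such rounds for each $k$ is at most

$$2\sum_{n\ge1}\mathbb E\big[\mathbf 1\{s_nZ_n>\varepsilon\}e^{Z_n^2/(2\sqrt\alpha)}\big]<\infty.$$

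Otherwise $c_j^t-U_j\ge\Delta-\varepsilon$, which is impossible for the local arm. For an EN type $j$, it requires $n=0$, or $s_n|Z_n|>\varepsilon$, or $s_nB_j^t\ge\Delta-2\varepsilon$, in the notation for type $j$. Each epoch contains at most one selection, so the first two possibilities contribute $O(1)$ in expectation. The third has probability at most $1/T$ per round once $n\ge2\alpha\sigma^2\ln T/(\Delta-2\varepsilon)^2$. Hence

$$\mathbb EN_{i,j}\le\frac{2\alpha\sigma^2\ln T}{(\Delta_{i,j}^--2\varepsilon)^2}+O_\varepsilon(1),$$

and the first term is absent when $j$ is local.

Selecting $j$ when $k$ is optimal costs at most $\Delta_{k,j}^+=\sum_{i=k}^{j-1}(\Delta_{i,j}^+-\Delta_{i+1,j}^+)$, a sum of nonnegative terms. As in [1], [3], it follows that

$$R(T)\le\sum_{i<j}(\Delta_{i,j}^+-\Delta_{i+1,j}^+)\,\mathbb EN_{i,j}.$$

Divide by $\ln T$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

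## References

[1] R. Zhang, P. Cheng, Z. Chen, S. Liu, Y. Li, and B. Vucetic, "Online learning enabled task offloading for vehicular edge computing," *IEEE Wireless Commun. Lett.*, 2020, doi: 10.1109/LWC.2020.2973985.

[2] Y. Sun *et al.*, "Adaptive learning-based task offloading for vehicular edge computing systems," *IEEE Trans. Veh. Technol.*, vol. 68, no. 4, pp. 3061–3074, 2019.

[3] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Mach. Learn.*, vol. 80, pp. 245–272, 2010.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, pp. 48–77, 2002.

[5] M. Woodroofe, "A one-armed bandit problem with a concomitant variable," *J. Amer. Statist. Assoc.*, vol. 74, pp. 799–806, 1979.

[6] A. Goldenshluger and A. Zeevi, "Woodroofe's one-armed bandit problem revisited," *Ann. Appl. Probab.*, vol. 19, no. 4, pp. 1603–1633, 2009.

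[7] A. Goldenshluger and A. Zeevi, "A linear response bandit problem," *Stoch. Syst.*, vol. 3, no. 1, pp. 230–261, 2013.

[8] S. Schmit and C. Riquelme, "Human interaction with recommendation systems," in *Proc. AISTATS*, 2018, arXiv:1703.00535.

[9] B. Hao, T. Lattimore, and C. Szepesvári, "Adaptive exploration in linear contextual bandit," in *Proc. AISTATS*, 2020, arXiv:1910.06996.

[10] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu, "A smoothed analysis of the greedy algorithm for the linear contextual bandit problem," in *Proc. NeurIPS*, 2018.

[11] H. Bastani, M. Bayati, and K. Khosravi, "Mostly exploration-free algorithms for contextual bandits," *Manage. Sci.*, vol. 67, no. 3, pp. 1329–1349, 2021.

[12] S.-J. Kim and M. Oh, "Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit," in *Proc. NeurIPS*, 2024, arXiv:2411.12878.

[13] S. Vaswani, A. Mehrabian, A. Durand, and B. Kveton, "Old dog learns new tricks: Randomized UCB for bandit problems," in *Proc. AISTATS*, 2020.

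[14] J. Bian and K.-S. Jun, "Maillard sampling: Boltzmann exploration done optimally," in *Proc. AISTATS*, 2022.

[15] S. Agrawal and N. Goyal, "Further optimal regret bounds for Thompson sampling," in *Proc. AISTATS*, 2013.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.
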